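# A Short Proof of Local Ultimate Boundedness for On-Line ADP in Hierarchical Differential Games, with Corrected Actor Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satouri, Kebriaei, Razminia and Yazdanpanah proposed actor-critic tuning laws for a one-leader-multi-followers differential game with disturbance. Their main theorem asserts that, for suitable actor gains, the state and weight errors are uniformly ultimately bounded and the policies converge to an approximate equilibrium. This paper derives these conclusions, for the same laws, from two elementary inequalities. As in the original definition, boundedness is local in the initial state and weight errors.

The hypotheses differ from the original ones in two ways. First, the actor leakage gain is zero, or vanishes quadratically at the origin. A change is unavoidable: the original gain condition cannot be satisfied, and a scalar game is given in which every positive constant scalar leakage gain produces unbounded solutions. Second, three regularity assumptions are added: the activations are normalized at the origin, the policy approximation error is small relative to the state, and the equilibrium is stabilizing.

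**Index Terms.** Adaptive dynamic programming (ADP), hierarchical game, neural networks, ultimate boundedness.

## I. Introduction

Adaptive dynamic programming (ADP) approximates the solution of a Hamilton-Jacobi (HJ) equation by a neural network (NN) [2]. In on-line ADP the weights are tuned while the network controls the plant. The state and the weights must therefore be analyzed together, and the usual goal is to show that they are uniformly ultimately bounded (UUB).

Vamvoudakis and Lewis introduced synchronous critic and actor laws for optimal control [3] and for nonzero-sum games [4]. Their actor law has two gains, $F_1$ and $F_2$. Their analysis assumes persistence of excitation and makes a block matrix in a Lyapunov derivative positive definite. Related schemes treat uncertain dynamics [5] and weaker excitation [6].

Satouri et al. [1], the closest work to the present one, extended this design to a game with one leader, $N$ followers and a disturbance. Their main result is [1, Theorem 7]. Its proof differentiates the sum of all value functions and all squared critic and actor errors. It collects the result in a matrix $M$ with $(2N+4)^2$ blocks and treats a cubic remainder in polar coordinates. The gains are to be chosen so that $M$ is positive definite. However, the last diagonal block of $M$ is zero, so no such gains exist. A nonvacuous version of the theorem needs a new gain selection.

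Other continuous-time learning schemes have also been re-examined. Osinenko et al. [7] found a flaw in a stability argument based on a robustifying control term, and Wallace and Si [8] documented gaps between theory and numerical performance. The obstruction found here comes from the leakage term $F_2\hat W_a$ of the actor law.

Apart from that term, the tuning laws move the weights at speed $O(\|x\|^2)$. While the weights are near their ideal values, a Lyapunov function of the state alone bounds $\int\|x\|^2dt$. Hence the weights cannot travel far. This mechanism is classical: it underlies the Lyapunov-Malkin theorem (see [9]) and the arc-length tests of Bhat and Bernstein [10]. Neither result is invoked, since the argument is short enough to give in full.

The contributions are as follows:

- The boundedness and convergence conclusions of [1, Theorem 7] are proved for initial data near the origin and the ideal weights, under assumptions (A1)–(A3) below and with $F_2=O(\|x\|^2)$. The proof needs no block matrix, excitation condition or fixed-point lemma.
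- Positive constant scalar gains $F_2$ are shown to give local UUB under (A1)–(A2) if the leader alone stabilizes the plant.
- A game satisfying (A1)–(A3) is given in which every such gain fails, for all network sizes and all $F_1$.

Assumptions (A1)–(A3) are not stated in this form in [1], and nothing is claimed here without them.

Section II describes the game, and Section III gives two definitions. Section IV contains the tuning laws and the results. Section V presents the counterexample, and Section VI concludes. The main theorem is proved in the Appendix.

## II. System Model and Problem Formulation

The plant is
$$\dot x=f(x)+\sum_{j=1}^N g_j(x)u_j+p(x)\nu+h(x)\omega ,\tag{1}$$
where the $u_j$ are the followers' controls, $\nu$ is the leader's control and $\omega$ is the disturbance. The drift $f$ is Lipschitz with $f(0)=0$. The matrices $g_j,p,h$ are continuous and bounded.

The leader has index $N+1$. Player $i$ has the running cost
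$$r_i=Q_i(x)+\sum_{j=1}^N u_j^TR_{ij}u_j+\nu^TS_i\nu-\gamma^2\|\omega\|^2 .\tag{2}$$
Here $Q_i$ is continuous and $Q_i(x)\ge\vartheta_i\|x\|^2$ with $\vartheta_i>0$. The matrices $S_i>0$, $R_{ii}>0$ and $R_{ij}\ge0$ are symmetric.

As in [1], the game is taken to have a Stackelberg-Nash-saddle equilibrium. It has value functions $V_1(x,\nu),\dots,V_N(x,\nu),V_{N+1}(x)$, a leader policy $\nu^*(x)$, and
$$u_j^*=-\tfrac12R_{jj}^{-1}g_j^T\nabla V_j,\qquad \omega_i^*=\tfrac12\gamma^{-2}h^T\nabla V_i .\tag{3}$$
The symbol $\nabla$ denotes differentiation in $x$ with $\nu$ fixed, and (3) is evaluated at $\nu=\nu^*(x)$. The HJ equations are
$$r_i(x,u^*,\nu^*,\omega_i^*)+\nabla V_i^T\Big(f+\sum_j g_ju_j^*+p\nu^*+h\omega_i^*\Big)=0 .\tag{4}$$
Approximation takes place on a closed ball $\Omega$ centered at the origin.

Each player forms its own estimate $\hat\omega_i$ of the worst disturbance, but (1) has only one disturbance input. We therefore fix $\ell\in\{0,\dots,N+1\}$, put $\hat\omega_0=\omega_0^*=0$, and apply
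$$\omega=\hat\omega_\ell+d,\qquad d\in L^2[0,\infty).$$
The setting of [1, Theorem 7] is $\ell\ge1$ and $d=0$. The case $\ell=0$ describes a purely exogenous disturbance.

Stack all policies in a profile $\pi=(u_1,\dots,u_N,\nu,\omega_1,\dots,\omega_{N+1})$, and define $B$ by $B(x)\pi=\sum_jg_ju_j+p\nu+h\omega_\ell$. Under the estimated profile $\hat\pi$, the plant becomes
$$\dot x=f(x)+B(x)\hat\pi+h(x)d .\tag{5}$$
Fix $b>0$ with $\|B\|\le b$ and $\|h\|\le b$ on $\Omega$. A solution means any maximal Carathéodory solution; uniqueness is not needed.

## III. Preliminary Definitions

**Definition 1 (UUB; [11], [1, Definition 5]).** The solutions $z$ of a system are UUB with ultimate bound $b_0$ if there is $c>0$, independent of $t_0$, with the following property. For each $a\in(0,c)$ there is $T\ge0$ such that $\|z(t_0)\|\le a$ implies $\|z(t)\|\le b_0$ for all $t\ge t_0+T$.

This notion is local in the initial data. The proof in [1] also requires a suitable initialization.

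**Definition 2 (Stabilizing profile).** A feedback profile $\pi(x)$ is stabilizing if there are a positive definite $C^1$ function $U$ and a constant $\lambda>0$ such that, on $\Omega$,
$$\|\nabla U\|\le\lambda\|x\|,\qquad \nabla U^T(f+B\pi)\le-4\|x\|^2 .\tag{6}$$

The factor 4 only fixes the scale of $U$.

## IV. Main Results

### A. Level 2: The Followers' Networks

Let $\phi_{v_i}(x,\nu)\in\mathbb R^\kappa$ be the activation vector of follower $i$. Its critic is $\hat V_i=\hat W_{v_i}^T\phi_{v_i}$, and its actor generates
$$\hat u_i=-\tfrac12R_{ii}^{-1}g_i^T\nabla\phi_{v_i}^T\hat W_{a_i},\qquad \hat\omega_i=\tfrac12\gamma^{-2}h^T\nabla\phi_{v_i}^T\hat W_{a_i}.\tag{7}$$
These are functions of $(x,\nu)$. In closed loop they are evaluated at the leader's action $\hat\nu$.

### B. Level 1: The Leader's Networks

The leader's critic and disturbance estimate $\hat\omega_{N+1}$ have the same form, with activations $\phi_{v_{N+1}}(x)$. The leader's control is
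$$\hat\nu=\hat W_\nu^T\phi_\nu(x),\tag{8}$$
where the size of $\phi_\nu$ may grow with $\kappa$.

Put $q=\nabla\phi_{v_{N+1}}^T\hat W_{v_{N+1}}$. The residual of the leader's stationarity condition [1, (36)] can be written as
$$e_\nu=\nu+\tfrac12S_{N+1}^{-1}\Big[p^Tq+\sum_{j=1}^N\Big(\frac{\partial\hat u_j}{\partial\nu}\Big)^T\big(2R_{(N+1)j}\hat u_j+g_j^Tq\big)\Big].\tag{9}$$
Both $e_\nu$ and $\partial e_\nu/\partial\nu$ are evaluated at $\nu=\hat\nu$.

### C. The Complete Hierarchical Game

For $1\le i\le N+1$, define
$$\eta_i=\nabla\phi_{v_i}\Big(f+\sum_jg_j\hat u_j+p\hat\nu+h\hat\omega_i\Big),$$
$$\rho_i=1+\|\eta_i\|^2,\qquad\bar\eta_i=\eta_i/\rho_i,\qquad\mu_i=\eta_i/\rho_i^2,$$
$$E_i=\gamma^{-2}\nabla\phi_{v_i}hh^T\nabla\phi_{v_i}^T .$$
Let $C_i^k=\nabla\phi_{v_i}g_iR_{ii}^{-1}R_{ki}R_{ii}^{-1}g_i^T\nabla\phi_{v_i}^T$ for $i\le N$, and let $C_{N+1}^k=0$. The tuning laws of [1], with positive learning rates $\tau_i,\varrho,\theta_i$, are
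$$\dot{\hat W}_{v_i}=-\tau_i\mu_i\big(\eta_i^T\hat W_{v_i}+r_i(x,\hat u,\hat\nu,\hat\omega_i)\big),\tag{10}$$
$$\dot{\hat W}_\nu=-\varrho\,\frac{\partial\|e_\nu\|^2}{\partial\hat W_\nu}=-2\varrho\,\phi_\nu e_\nu^T\frac{\partial e_\nu}{\partial\nu},\tag{11}$$
$$\dot{\hat W}_{a_i}=-\theta_i\Big[F_2^i\hat W_{a_i}-F_1^i\bar\eta_i^T\hat W_{v_i}-\tfrac14\sum_{k=1}^{N+1}C_i^k\hat W_{a_i}\mu_k^T\hat W_{v_k}+\tfrac14E_i\hat W_{a_i}\mu_i^T\hat W_{v_i}\Big].\tag{12}$$
Law (11) is the gradient rule that is expanded in [1, (39)]. The factor $\mu_i^T$ in the last term of (12) is missing from [1, (40)] but appears in the appendix of [1].

Collect all critic, actor and leader weights in one vector $\hat W$. Write (7)–(8) as $\hat\pi(x,\hat W)$, and write (10)–(12) as $\dot{\hat W}=\Phi(x,\hat W)$. Let $W$ be the vector of ideal weights, in which the critic and the actor of player $i$ both have the weight $W_{v_i}$. Put
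$$\tilde W=W-\hat W,\qquad \mathcal W=\{\hat W:\|\hat W\|\le\|W\|+1\}.$$

The following assumptions are used.

- **(A1)** The activations are $C^3$, with $\nabla\phi_{v_i}(0,0)=0$ and $\phi_\nu(0)=0$.
- **(A2)** $\|\hat\pi(x,W)-\pi^*(x)\|\le\varepsilon_\kappa\|x\|$ on $\Omega$, where $\varepsilon_\kappa\to0$ as $\kappa\to\infty$.
- **(A3)** The equilibrium profile $\pi^*$ is stabilizing.

Assumption (A1) makes every estimated policy vanish at the origin, as admissible policies must [2]. The activations simulated in [1] satisfy it. Any smooth activations satisfy it after one Taylor term is subtracted from each.

Assumption (A2) holds for monomial activations if the $V_i$ are $C^2$, $\nu^*$ is $C^1$, $\nabla V_i(0,0)=0$ and $\nu^*(0)=0$. To see this, choose polynomials $P_i\to V_i$ in $C^2$ and $P_\nu\to\nu^*$ in $C^1$ on compact sets. The Taylor terms excluded by (A1) tend to zero and can be dropped. Then $\nabla P_i(x,P_\nu(x))-\nabla V_i(x,\nu^*(x))$ and $P_\nu-\nu^*$ vanish at $0$ and tend to zero in $C^1(\Omega)$. The mean value theorem gives (A2).

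For $\ell=0$, (A3) is automatic when $V_{N+1}$ is positive definite and $C^2$. Indeed, (3) gives $\nabla V_{N+1}^Th\omega^*_{N+1}=2\gamma^2\|\omega^*_{N+1}\|^2$. So (4) yields $\nabla V_{N+1}^T(f+B\pi^*)\le-Q_{N+1}$, and $U=4V_{N+1}/\vartheta_{N+1}$ works. For $\ell\ge1$, (A3) is the usual $H_\infty$ requirement that the HJ solution be the stabilizing one. It holds on a small ball, with quadratic $U$, if $f+B\pi^*$ has a Hurwitz Jacobian at $0$.

The gains are selected as follows.

- **(G)** The vectors $F_1^i$ and the scalars or matrices $F_2^i$ are continuous in $(x,\hat W)$, and $\|F_2^i\|\le\text{const}\cdot\|x\|^2$ on $\Omega\times\mathcal W$.

The simplest choice is $F_2^i=0$ with any constant $F_1^i$. Another is $F_1^i=k\bar\eta_i$ and $F_2^i=k\bar\eta_i\bar\eta_i^T$. It turns the first two terms in (12) into the tracking term $k\bar\eta_i\bar\eta_i^T(\hat W_{a_i}-\hat W_{v_i})$. Neither choice requires knowledge of $W$.

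**Lemma 3.** *Fix $\kappa$ and assume (A1) and (G). There are $K_1,K_2>0$ such that, for $x\in\Omega$ and $\hat W,\hat W'\in\mathcal W$,*
$$\|\hat\pi(x,\hat W)-\hat\pi(x,\hat W')\|\le K_1\|\hat W-\hat W'\|\,\|x\|,\tag{13}$$
$$\|\Phi(x,\hat W)\|\le K_2\|x\|^2 .\tag{14}$$

*Proof.* All estimates are uniform on the compact set $\Omega\times\mathcal W$. By (A1) and the mean value theorem, $\phi_\nu$, then $\hat\nu$, and then $\nabla\phi_{v_i}(x,\hat\nu)$ are $O(\|x\|)$. Hence $\hat\pi=O(\|x\|)$.

By (8), $\hat\nu-\hat\nu'=O(\|\hat W-\hat W'\|\,\|x\|)$. The difference between the two values of $\nabla\phi_{v_i}^T\hat W_{a_i}$ is
$$\nabla\phi_{v_i}(x,\hat\nu)^T(\hat W_{a_i}-\hat W_{a_i}')+\big[\nabla\phi_{v_i}(x,\hat\nu)-\nabla\phi_{v_i}(x,\hat\nu')\big]^T\hat W'_{a_i}.$$
It obeys the same bound, because $\nabla\phi_{v_i}$ is Lipschitz on compact sets. With (7), this proves (13).

Each $\eta_i$ is a product of two $O(\|x\|)$ factors, and $\rho_i\ge1$. So $\bar\eta_i$ and $\mu_i$ are $O(\|x\|^2)$. Every term of (10) and (12) contains some $\mu_k$, $\bar\eta_i$ or $F_2^i$, and its other factors are bounded. Every term of (9) contains $\hat\nu$, $q$ or some $\hat u_j$, so $e_\nu=O(\|x\|)$. The factor $\phi_\nu e_\nu^T$ in (11) is therefore $O(\|x\|^2)$, while $\partial e_\nu/\partial\nu$ is bounded. This proves (14). ∎

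With $U$ and $\lambda$ from (A3), define
$$\beta=\lambda b,\qquad m=\min_{\partial\Omega}U,\qquad\delta=\min\Big\{1,\frac1{\beta K_1}\Big\},\qquad J=U(x(0))+\frac{\beta^2}4\|d\|_{L^2}^2 .$$

**Theorem 4.** *Assume (A1)–(A3). There is $\kappa^*$ such that the following holds for every $\kappa>\kappa^*$, all positive learning rates and all gains satisfying (G). Consider any solution of (5), (10)–(12) with*
$$x(0)\in\Omega,\qquad J<m,\qquad\Delta:=\|\tilde W(0)\|+K_2J<\delta .\tag{15}$$

1. *The solution exists for all $t\ge0$, the state remains in $\Omega$, and*
$$U(x(t))+\int_0^t\|x\|^2ds\le J,\qquad\|\tilde W(t)\|\le\Delta .\tag{16}$$
2. *The state tends to $0$ and the weights converge. The policies $\hat u_i,\hat\omega_i,\hat\nu$ converge uniformly on $\Omega$ to a profile $\pi_\infty$ that approximates the equilibrium:*
$$\|\pi_\infty(x)-\pi^*(x)\|\le(\varepsilon_\kappa+K_1\Delta)\|x\| .\tag{17}$$

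*In particular, the state and the critic, actor and leader weight errors are UUB with any prescribed ultimate bound $b_0>0$, provided that $d=0$ or $\|d\|_{L^2}$ is small enough in terms of $b_0$.*

*Proof.* The proof is given in the Appendix. ∎

**Remark 5.** The constant $K_2$ can be taken proportional to the largest learning rate, and $\delta$ does not depend on the rates. Thus any data with $x(0)\in\Omega$, $J<m$ and $\|\tilde W(0)\|<\delta$ are covered if learning is slow enough.

The theorem does not say that a poor initial guess is improved. No such statement can hold uniformly without excitation: if $x\equiv0$ and $d=0$, the critic weights are constant, whatever the gains.

The same argument covers constant leakage when the followers are not needed for stability.

**Proposition 6.** *Assume (A1), (A2) and $d=0$. Let the $F_2^i$ be positive scalar constants and the $F_1^i$ be continuous. Suppose that the profile $\pi^\circ$, with $\nu=\nu^*$ and all other entries zero, is stabilizing. Then $(x,\tilde W)$ is UUB for all large $\kappa$. For small initial $(x,\tilde W)$, both $x$ and the actor weights $\hat W_{a_i}$ tend to zero.*

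*Proof.* The proof is given in the Appendix. ∎

Thus constant leakage erases the followers' feedback. The next section shows what happens when that feedback is needed.

## V. Example

The gain condition of [1] is $M>0$, which fails because the block $m_{(2N+4)(2N+4)}$ is zero. One might try to repair it by deleting the last block row and column. Under (A1), the followers' actor blocks of $M$ reduce to $F_2^j$ at $x=0$, so the repaired condition would still force $F_2^j>0$. The following game shows that no positive scalar constant, the type of gain simulated in [1], works in general.

Take $N=1$, scalar variables, $p=h=0$, and
$$\dot x=x+u_1,\qquad r_1=r_2=x^2+u_1^2+\nu^2-\gamma^2\omega^2 .\tag{18}$$
With $P=1+\sqrt2$, the equilibrium is
$$V_1=V_2=Px^2,\qquad u_1^*=-Px,\qquad\nu^*=\omega_i^*=0 .$$
Its closed loop is $\dot x=-\sqrt2\,x$, so (A3) holds. Take any activations satisfying (A1) such that $\phi_{v_1}$ and $\phi_{v_2}$ depend only on $x$ and each has $x^2$ as an entry. Then (A2) holds with $\varepsilon_\kappa=0$.

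**Proposition 7.** *In this game, let $F_2^1$ be a positive scalar constant. For every $\kappa$, all positive learning rates and all continuous choices of the other gains, every solution with $x(0)\ne0$ is unbounded in the state, critic or actor variables. In particular, these variables are not UUB.*

*Proof.* Here $e_\nu=\hat\nu$, so $\|\hat W_\nu\|$ is nonincreasing by (11). Suppose that all other variables are bounded as well. Then the solution exists for all $t\ge0$.

Write $a=\hat W_{a_1}$, $\psi=\frac12\nabla\phi_{v_1}$ and $\sigma=\theta_1F_2^1>0$. Since $\eta_k=\nabla\phi_{v_k}\dot x$ for $k=1,2$, the plant and (12) take the form
$$\dot x=x-\psi(x)^Ta,\qquad\dot a=-\sigma a+\dot x\,v(t),\tag{19}$$
with $v$ bounded and continuous. By (A1), $\|\psi(x)\|\le\text{const}\cdot|x|$ along the solution. Hence $|\dot x|\le\text{const}\cdot|x|$, and $x$ never vanishes.

At any time when $\dot x=0$, (19) gives
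$$\ddot x=-\psi^T\dot a=\sigma\psi^Ta=\sigma x .$$
So $\ddot x$ has the same strict sign at every zero of $\dot x$, and $\dot x$ has at most one zero. Thus $x$ is eventually monotone. Since $x$ is bounded, $\dot x\in L^1$.

The second equation in (19) now gives $a\to0$. The first then gives $\dot x/x\to1$, which contradicts the boundedness of $x$. ∎

A negative constant also fails, because $x\equiv0$ then gives the unbounded solution $a(t)=e^{-\sigma t}a(0)$. Hence zero is the only constant scalar value of $F_2^1$ that works for all games satisfying (A1)–(A3). Proposition 7 concerns the unexcited loop of [1, Theorem 7]. It makes no claim about results that assume persistent excitation, such as those in [3], [4].

## VI. Conclusion

Under (A1)–(A3), with leakage vanishing quadratically at the origin, the tuning laws of [1] give local UUB and convergence to an approximate Stackelberg-Nash-saddle equilibrium. The proof bounds the distance traveled by the weights by the energy of the state. Positive constant scalar leakage preserves local UUB when the leader alone stabilizes the plant, but not in general. Persistent disturbances and learning from distant initial weights are not covered.

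## Appendix: Proofs of Theorem 4 and Proposition 6

*Proof of Theorem 4.* The constant $\beta$ does not depend on $\kappa$. Choose $\kappa^*$ so that $\beta\varepsilon_\kappa\le1$ for all $\kappa>\kappa^*$.

By (15), the solution starts in the open set
$$\mathcal O=\{x\in\operatorname{int}\Omega,\ \|\tilde W\|<\delta\}.$$
Let $[0,t_1)$ be the longest interval on which it exists and stays in $\mathcal O$. On this interval, (A2) and (13) give
$$\|\hat\pi-\pi^*\|\le(\varepsilon_\kappa+K_1\delta)\|x\|\le\frac2\beta\|x\| .$$
By (5) and (6), almost everywhere,
$$\dot U\le-4\|x\|^2+\beta\|x\|\big(\|\hat\pi-\pi^*\|+\|d\|\big)\le-\|x\|^2+\frac{\beta^2}4\|d\|^2 .\tag{20}$$
Integrating gives the first inequality of (16). Then (14) gives the second:
$$\|\tilde W(t)\|\le\|\tilde W(0)\|+K_2\int_0^t\|x\|^2ds\le\Delta .\tag{21}$$
Since $J<m$ and $\Delta<\delta$, these inequalities confine the solution to a compact subset of $\mathcal O$. Therefore $t_1=\infty$, which proves part 1.

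By (20), the function $U(x(t))-\frac{\beta^2}4\int_0^t\|d\|^2ds$ is nonincreasing. It is bounded below, so $U(x(t))$ converges. Since $x\in L^2$, we have $\liminf\|x(t)\|=0$, so the limit is zero. Positive definiteness of $U$ on the compact set $\Omega$ gives $x\to0$.

By (14), $\dot{\hat W}\in L^1$. Hence $\hat W$ has a limit $\hat W_\infty$, and $\|W-\hat W_\infty\|\le\Delta$. Put $\pi_\infty=\hat\pi(\cdot,\hat W_\infty)$. Then (13) gives uniform convergence, and (13) with (A2) gives (17). This proves part 2.

Finally, let $\|x(0)\|$, $\|\tilde W(0)\|$ and $\|d\|_{L^2}$ tend to zero. Then $J$, $\Delta$ and $\max\{\|x\|:x\in\Omega,\ U(x)\le J\}$ all tend to zero. So (15) holds for small data, and (16) keeps $\|(x,\tilde W)\|$ below any prescribed $b_0$. The same estimates hold from any initial time. This is Definition 1 with $T=0$. ∎

*Proof of Proposition 6.* The tuning laws now read
$$\dot{\hat W}=-\Lambda\hat W+\Phi_0(x,\hat W).\tag{22}$$
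Here $\Lambda$ is diagonal, equal to $\theta_iF_2^i$ on the block of $\hat W_{a_i}$ and zero elsewhere. The field $\Phi_0$ corresponds to $F_2^i=0$, so it satisfies (14).

Let $W^\circ$ be $W$ with these actor blocks set to zero. Then $\Lambda W^\circ=0$, and (A2) gives $\|\hat\pi(x,W^\circ)-\pi^\circ(x)\|\le\varepsilon_\kappa\|x\|$. Since $\|e^{-\Lambda t}\|\le1$, variation of constants gives (21) with $W^\circ-\hat W$ in place of $\tilde W$.

The preceding proof of part 1 and of $x\to0$ therefore applies with $(W^\circ,\pi^\circ)$ in place of $(W,\pi^*)$. For large $\kappa$, it yields an open neighborhood $\mathcal N$ of $(0,W^\circ)$ from which all solutions remain in $\Omega\times\mathcal W$, with $x\in L^2$ and $x\to0$. Along these solutions $\Phi_0\in L^1$, so (22) gives $\hat W_{a_i}\to0$.

It remains to reach $\mathcal N$ from near $(0,W)$. Since $e^{-\Lambda t}W\to W^\circ$, there is $T$ with $(0,e^{-\Lambda T}W)\in\mathcal N$. On $\Omega\times\mathcal W$ we have $\|\dot x\|\le L\|x\|$ for some $L$. Hence, for $t\le T$ and while the solution remains in that set,
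$$\|x(t)\|\le e^{LT}\|x(0)\|,\qquad\|\hat W(t)-e^{-\Lambda t}W\|\le\|\tilde W(0)\|+K_2Te^{2LT}\|x(0)\|^2 .$$
For small initial $(x,\tilde W)$, these bounds keep the solution in the interior of $\Omega\times\mathcal W$ up to time $T$ and place it in $\mathcal N$ at time $T$. It then stays in the compact set $\Omega\times\mathcal W$ forever, which proves UUB. ∎
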